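# Exact Nearest Neighbors in Time O(d(d + log n))

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1997, Kleinberg showed that $n$ sites in $\mathbf R^d$ can be stored in space roughly $n^{2d}$ so that $k$ $\varepsilon$-approximate nearest neighbors of any query can be listed in time $O(k+(d\log^2 d)(d+\log n))$. This bound hides a factor of about $\varepsilon^{-2}$. Approximate search has advanced a great deal since then, but exact search has remained slower. The best general bound we know of in the literature is $O(d^3\log n)$.

We show that when the sites have polynomially bounded integer coordinates, the approximation can be removed and the query time reduced as well. The query is an arbitrary real point. For every fixed $\eta>0$ we obtain the following.

- (i) An algorithm that lists the *exact* $k$ nearest neighbors, in order, in time $O(k+d(d+\log n))$, with storage $d^{O(d)}n^{(2+\eta)d+1}$.
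- (ii) An algorithm that finds an *exact* nearest neighbor in time $O(d(d+\log n))$, with storage $d^{O(d)}n^{(1/2+\eta)d+1}$.

For $n\ge d^2$, this time is optimal among algorithms that use linear operations and comparisons, whatever their storage. For arbitrary real sites, we obtain the time bound of (i) for $\varepsilon$-approximate answers, even when $\varepsilon$ is polynomially small.

# 1 Introduction

Let $P=\{p_1,\dots,p_n\}$ be a set of distinct *sites* in $\mathbf R^d$, with $d\ge2$. A nearest-neighbor data structure receives a query $q\in\mathbf R^d$ and reports the site, or the $k$ sites, closest to $q$ in Euclidean distance. We ask how quickly this can be done when the storage may be exponential in $d$. Arithmetic operations, comparisons and pointer accesses have unit cost.

The early exact structures of Dobkin and Lipton [4] and Clarkson [3] take time $\exp(d)\log n$ per query. Clarkson's uses storage $O(n^{\lceil d/2\rceil(1+\eta)})$ in fixed dimension. Meiser [18] reduced the query time to $O(d^5\log n)$.

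Kleinberg [15] went below this by allowing approximation. A list of $k$ sites is *$\varepsilon$-approximate* if, for each $j$, its $j$th entry is at most $1+\varepsilon$ times as far from $q$ as the true $j$th nearest site. For fixed $\varepsilon$, his first algorithm produces such a list in time $O(k+(d\log^2d)(d+\log n))$ with storage $O(n\log d)^{2d}$. With high probability, his structure is correct for all queries at once.

Later work has followed two lines. For approximate search, polynomial storage suffices when $\varepsilon$ is fixed [12, 16, 1]. Storage of about $n\varepsilon^{-O(d)}$ gives logarithmic query time [9], and the exponent can be lowered to $d/2$ in fixed dimension [2]. These storage bounds diverge as $\varepsilon\to0$. Moreover, no positive $\varepsilon$ guarantees exact answers to real queries, even for integer sites.

For exact search, one locates $q$ in an arrangement of hyperplanes. Ezra, Har-Peled, Kaplan and Sharir [6] do this in time $O(d^3\log n)$. Better bounds are known if one counts only the linear sign tests applied to $q$. For $m$ hyperplanes with integer coefficients bounded by $W$, Kane, Lovett and Moran [13] use $O(d\log(dW)\log m)$ tests, and their method is turned into a data structure in [6]. For real hyperplanes, Hopkins, Kane, Lovett and Mahajan [11] use $O(d\log^2d\log m)+d^{1+o(1)}$ tests in expectation.

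Counting tests has a limit, however. At least $\Omega(d\log n)$ tests are needed, and a dense test evaluated from scratch costs $\Theta(d)$. Even an optimal decision tree, run one test at a time, therefore takes time $d^2\log n$. We replace this product by a sum.

## Our Results

Suppose the coordinates of the sites are integers of absolute value at most $U$. Our bounds involve a free parameter $R\ge c_0d\log(dU)$, where $c_0$ is an absolute constant. Put

$$\tau=d\log(nR)+d^2\Big(1+\frac{\log U}{\log R}\Big).$$

**The First Algorithm.** With storage $n^{2d+1}R^{O(d)}$, we list the exact $k$ nearest neighbors, in order, in worst-case time $O(k+\tau)$. The value of $k$ is part of the query. The same method solves point location among integer hyperplanes.

**The Second Algorithm.** For a single nearest neighbor, storage $n^{\lfloor d/2\rfloor+1}R^{O(d)}$ suffices for query time $O(\tau)$.

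In both algorithms, queries are deterministic and always correct. Randomness affects only the pre-processing time, whose expectation is $(nRU)^{O(d)}$.

If $U\le(nd)^{O(1)}$, take $R=\max\{n^{\eta'},c_0d\log(dU)\}$ with $\eta'$ a small multiple of $\eta$. Then

$$\tau=O(d(d+\log n)),\qquad R^{O(d)}\le d^{O(d)}n^{\eta d},$$

which gives the bounds in the abstract. The second algorithm thus has essentially Clarkson's storage exponent and a query time below Kleinberg's. If $U\le d^{O(1)}$, as for Boolean sites, one can take $\eta=0$.

**Arbitrary Real Sites.** Our exact bounds do use integrality, unlike those of [18] and the general bound of [6]. For real sites we return $\varepsilon$-approximate lists, with $U$ replaced by $O(d^2/\varepsilon^2)$ and an extra factor of $n^2$ in the storage. The query time is then $O(k+d(d+\log n))$ for every $\varepsilon\ge(nd)^{-O(1)}$. This removes both $\varepsilon^{-2}$ and $\log^2d$ from Kleinberg's query time. The storage is $d^{O(d)}n^{(2+\eta)d+3}$, which is somewhat more than his when $\varepsilon$ is constant. Compared with [9, 2], this version is of interest only when $\varepsilon$ is polynomially small in $n$.

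**A Lower Bound.** For $n\ge d^2$ and $U=n^{O(1)}$, every exact algorithm that uses linear operations and comparisons needs $\Omega(d(d+\log n))$ steps.

## Techniques and Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm and take logarithms to base 2. Let $D=d+1$. A *form* is a nonzero vector $h\in\mathbf Z^D$, viewed as the function $h(x)=h\cdot x$. For the site $p_i$, put $f_i=(-2p_i,\|p_i\|^2)$. At $x=(q,1)$ we have

$$f_i(x)=\|q-p_i\|^2-\|q\|^2.$$

The signs of the forms $f_i-f_j$ therefore determine the order of the sites. These forms have norm at most $5dU^2$.

The algorithm keeps a linear image $y$ of $x$ and works in rounds. In each round it learns the direction of $y$ to within $R^{-3}$. This settles every form that is not almost orthogonal to $y$. It then contracts space by a factor $R$ in the direction just found, at a cost of $O(d)$ operations. The unsettled forms barely change in length, but the determinant of the lattice they generate grows by a factor $R$. When $\log U=O(\log R)$, this can happen only $O(d)$ times.

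Ordinary binary search would still spend $d\log R$ comparisons per round, and $d^2\log R$ in all. The main point is that almost all of these bits are predictable. Suppose we also contract every other direction in which the unsettled forms are small, and that we shift our grids at random. We show that only $(nR)^{O(d)}$ different executions are then possible. Weighted searching consequently costs $O(d)$ per round, plus $O(d\log(nR))$ for the whole query.

Several ingredients have earlier sources. Meyer auf der Heide [19] exploited integrality by locating the query in a small cube. Changes of coordinates are used for point location in [14, 11]. Rank-one rescaling is familiar from linear programming [5], and lattice determinants measure progress in algorithms for integer relations [10]. Our triangulations are of the kind used in [3]. Fredman [7] used weighted search to turn a count of possible outcomes into a bound on comparisons.

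# 2 Some Geometric Lemmas

Throughout this section, all forms have norm at most $W\ge1$, and $R\ge4D\log(2W)$. Set

$$\sigma=R^{-2},\qquad \delta=R^{-3},\qquad T=D+1+\Big\lfloor\frac{D\log(2W)}{\log R}\Big\rfloor .$$

Note that $D\le R/4$ and $T\le R$.

A *frame* consists of a finite set $S$ of forms, a subspace $E\subseteq\mathbf R^D$, a linear map $L:\mathbf R^D\to E$, and vectors $a_h\in E$ such that

$$h(x)=a_h\cdot Lx\qquad\text{for all }h\in S\text{ and }x\in\mathbf R^D.$$

The *initial frame* of a set $H$ has $S=H$, $E=\mathbf R^D$, $Lx=Wx$ and $a_h=h/W$.

Let $\Pi_u$ denote orthogonal projection onto the line spanned by $u$. Call $u\in E$ *thin* if $|a_h\cdot u|<\sigma\|u\|_\infty$ for all $h\in S$. Each of the following operations takes a frame to a frame.

- *Discarding.* Replace $S$ by a subset.
- *Projection.* Given a nonzero $u\in E$ orthogonal to every $a_h$, replace $L$ by $(I-\Pi_u)L$ and $E$ by $E\cap u^\perp$.
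- *Contraction.* Given a thin $u\neq 0$, and provided the $a_h$ span $E$, replace $L$ by $(I-(1-1/R)\Pi_u)L$ and each $a_h$ by $(I+(R-1)\Pi_u)a_h$.

Projections and contractions are called *updates*. An update can be applied to the vector $y=Lx$ in $O(D)$ steps.

**Lemma 2.1** *Any sequence of operations starting from an initial frame contains at most $T-1$ updates, and $\|a_h\|\le2$ holds throughout.*

*Proof.* There are at most $D$ projections. Initially $\|a_h\|\le1$, and a contraction increases $\|a_h\|^2$ by at most $R^2\sigma^2=R^{-2}$. So the norm bound holds as long as the number $s$ of contractions is at most $R^2$. We work within this part of the sequence.

The map $h\mapsto a_h$ is always the restriction of an invertible linear map. Hence the vectors $a_h$, $h\in S$, generate a lattice $\Lambda$. Let $r$ be its rank and $\det\Lambda$ its covolume in its own span. Put $\Phi=2^{-r}\det\Lambda$, with $\Phi=1$ if $S$ is empty.

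An integer lattice has covolume at least 1, so initially $\Phi\ge(2W)^{-D}$. Since $\Lambda$ contains $r$ independent vectors of norm at most 2, we always have $\Phi\le1$. A projection does not change $\Phi$. A contraction multiplies it by $R$, because $u$ lies in the span of $\Lambda$.

Suppose discarding leaves a lattice $\Lambda'$ of rank $r'$. Adding $r-r'$ suitable discarded vectors to $\Lambda'$ gives a full-rank sublattice of $\Lambda$, of covolume at most $2^{r-r'}\det\Lambda'$. Thus $\det\Lambda\le2^{r-r'}\det\Lambda'$, and $\Phi$ does not decrease.

It follows that $R^s\le(2W)^D$, so $s\le D\log(2W)/\log R<R$. In particular, the sequence never leaves the range $s\le R^2$. ∎

A frame with $S\ne\emptyset$ is *round* if it has no thin vector, that is, if

$$\max_{h\in S}|a_h\cdot u|\ge\sigma\|u\|_\infty\qquad\text{for all }u\in E.$$

To *round* a frame, project until the $a_h$ span $E$, and then contract as long as a thin vector exists. This process ends by Lemma 2.1.

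Next we divide the queries into classes that look small in every round frame. These classes are used only in the analysis.

Let $G$ be a set of forms. A *$G$-cone* is the set of nonnegative combinations of vectors $v_1,\dots,v_D$ with the following property: for each $h\in G$, the numbers $h(v_1),\dots,h(v_D)$ are integers of absolute value at most $W^D$, and no two have opposite signs.

**Lemma 2.2** *Let $G$ be a set of $m\ge1$ forms.*

*(a) $\mathbf R^D$ is a union of $D^{O(D)}m^d$ $G$-cones.*

*(b) The set $\{x: h(x)\ge0\text{ for all }h\in G\}$ is a union of $D^{O(D)}m^{\lfloor d/2\rfloor}$ $G$-cones.*

*Proof.* We treat the $2^D$ orthants separately. In each, we work in the $d$-dimensional simplex $\|x\|_1=1$, and we use the $N=m+D$ forms consisting of $G$ and the coordinate functions.

A *flag* of a $d$-polytope is a chain of faces $F_0\subset\dots\subset F_d$ with $\dim F_j=j$. Choose a vertex $v(F)$ of each face $F$. Then the sets $\mathrm{conv}\{v(F_0),\dots,v(F_d)\}$, taken over all flags, cover the polytope. To see this, follow the ray from $v(F_d)$ through a given point until it leaves the polytope through a facet, and use induction.

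For (a), the forms cut the simplex into $d$-polytopes. The affine hulls of the faces in a flag can be specified by an ordered list of $d$ forms. Given $F_{j-1}$ and the affine hull of $F_j$, there are at most two choices for $F_j$. So there are at most $(2N)^d$ flags in all.

For (b), we have a single polytope $Q$ defined by $N$ inequalities, and we may assume it is nonempty. Relax the inequalities by small generic amounts to obtain a simple $d$-polytope containing $Q$. By the Upper Bound Theorem [17], it has at most $2N^{\lfloor d/2\rfloor}$ vertices. Each vertex lies in $d!$ flags.

Now let the relaxation tend to zero, along a sequence on which the covering simplices are described by the same sets of tight inequalities. Each vertex converges to a point of $Q$ at which $d$ independent inequalities are tight, and hence to a vertex of $Q$. The limits of the simplices cover $Q$.

In both cases, every vertex used is a common zero of $d$ independent forms. Scale it by a positive factor to be, up to sign, their vector of cofactors $v$. Then $h(v)$ is, up to sign, the determinant of $D$ integer vectors of norm at most $W$. Hadamard's inequality gives $|h(v)|\le W^D$. Finally, no $h\in G$ takes both signs on one of our polytopes. ∎

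**Lemma 2.3** *Every $G$-cone can be partitioned into $R^{O(D)}$ classes with the following property. If $x,x'$ are in the same class and $\emptyset\ne S\subseteq G$, then for some $\alpha>0$,*

$$\max_{h\in S}|h(x)-\alpha h(x')|\le R^{-8}\max_{h\in S}|h(x)|.$$

*Proof.* Let $\beta=R^{-9}$ and $\gamma=\beta W^{-D}$. For each $x$ in the cone, fix a representation $x=\sum_j\lambda_jv_j$ with $\lambda_j\ge0$.

The class of $x$ records which coefficients vanish, and a permutation that sorts the coefficients. Renumber so that $\lambda_1\ge\dots\ge\lambda_D$. For each $j<D$, the class also records whether $\lambda_{j+1}\le\gamma\lambda_j$, which we call a *break*. If there is no break, it records $\lfloor\log_{1+\beta}(\lambda_j/\lambda_{j+1})\rfloor$. Since $D\log W\le R$, there are $R^{O(D)}$ classes.

Let $x'=\sum_j\lambda'_jv_j$ be in the class of $x$. Let $i$ be the first index for which some $h\in S$ has $h(v_i)\ne0$. If there is no such index, or if $\lambda_i=0$, then all of $S$ vanishes at both points.

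Otherwise, put $\alpha=\lambda_i/\lambda_i'$ and $M=\max_{h\in S}|h(x)|$. The sign condition gives

$$|h(x)|=\sum_{j\ge i}\lambda_j|h(v_j)|\qquad(h\in S),$$

so $M\ge\lambda_i$ by integrality.

For indices $j\ge i$ not separated from $i$ by a break, we have

$$|\lambda_j-\alpha\lambda'_j|\le((1+\beta)^D-1)\lambda_j\le2D\beta\lambda_j.$$

Together these indices contribute at most $2D\beta M$ to $|h(x)-\alpha h(x')|$. For later indices, both $\lambda_j$ and $\alpha\lambda_j'$ lie in $[0,\gamma\lambda_i]$. These contribute at most $DW^D\gamma M=D\beta M$. The total is at most $3D\beta M\le R^{-8}M$. ∎

For $y\ne0$, call $\hat y=y/\|y\|_\infty$ the *direction* of $y$. A *random grid* is the partition of $\mathbf R^D$ into half-open cubes of side $\delta$, translated by a uniform vector from $[0,\delta)^D$.

**Lemma 2.4** *Consider a round frame with all $\|a_h\|\le2$. Let $K\subseteq\mathbf R^D$ be such that for all $x,x'\in K$ there is an $\alpha>0$ with*

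$$\max_{h\in S}|h(x)-\alpha h(x')|\le2R^{-8}\max_{h\in S}|h(x)|.$$

*Then the directions of the nonzero vectors $Lx$, $x\in K$, meet at most $e^{1/T}$ cells of a random grid in expectation.*

*Proof.* Let $y=Lx$ and $y'=Lx'$ be nonzero. By roundness,

$$\sigma\|y-\alpha y'\|_\infty\le2R^{-8}\max_{h\in S}|a_h\cdot y|\le4\sqrt D\,R^{-8}\|y\|_\infty .$$

Therefore

$$\|\hat y-\hat y'\|_\infty\le\frac{2\|y-\alpha y'\|_\infty}{\|y\|_\infty}\le8\sqrt D\,R^{-6}\le4R^{-5}\le\frac{\delta}{DT}.$$

So the directions lie in a cube of side $\delta/(DT)$. In each coordinate, independently, the grid splits this cube in two with probability $1/(DT)$. The expected number of cells met is at most $(1+1/(DT))^D\le e^{1/T}$. ∎

# 3 The First Algorithm

We first solve point location. We are given a set $H$ of $m$ forms of norm at most $W$. For a query $x\in\mathbf R^D$, we must return a pointer to the vector of signs of the numbers $h(x)$, $h\in H$. The parameters are those of Section 2.

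**A Lemma on Searching.** We use the following result of Gilbert and Moore [8].

**Lemma 3.1** *Let disjoint intervals on the line have positive weights $w_1,\dots,w_s$ with sum $w$. There is a binary search tree of size $O(s)$ that, given a number in the $i$th interval, finds $i$ with at most $2+\log(w/w_i)$ comparisons.*

**Building the Data Structure.** We build a tree in which every node carries a frame. A node with $S=\emptyset$ is *final*. All other nodes carry round frames. The root carries the result of rounding the initial frame of $H$, and every $x$ *reaches* the root.

At a non-final node $\nu$, do the following.

- (i) Draw an independent random grid.
- (ii) Create a child for each cell that contains the direction of $Lx$ for some $x$ reaching $\nu$ with $Lx\ne0$. These are the points $x$ that reach the child. Let $c$ be one such direction in the cell.
- (iii) To form the child's frame, discard every $h$ with $|a_h\cdot c|\ge\sigma$, and record for it the sign of $a_h\cdot c$. If any forms remain, round the frame and store the list of updates used.

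Each node stores an answer. It consists of the signs recorded on the path to the node, together with the sign 0 for every form still in $S$.

When the tree is complete, we add search structures. Let $|\nu|$ be the number of nodes in the subtree of $\nu$. A child of $\nu$ is named by a tuple $(I_1,\dots,I_D)$ of grid intervals. Give each prefix of such a tuple the weight $\sum|\nu'|$, summed over the children $\nu'$ whose names extend it. For each proper prefix, including the empty one, store the tree of Lemma 3.1 on its extensions by one interval.

**Processing a Query.** Set $y=Wx$ and start at the root. At each node, do the following.

- (i) If the node is final, return its answer. Otherwise apply its stored updates to $y$.
- (ii) Compute $\mu=\|y\|_\infty$. If $\mu=0$, return the node's answer.
- (iii) For $j=1,\dots,D$, use the search tree for $(I_1,\dots,I_{j-1})$ to find the interval $I_j$ containing $y_j/\mu$. Move to the child so named.

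No division is needed, since each step of a search compares $y_j$ with a stored multiple of $\mu$.

**Complexity.** Everything rests on the following bound.

**Lemma 3.2** *The tree has depth at most $T$, and its expected number of nodes is at most $m^dR^{O(D)}$.*

*Proof.* After the discarding in step (iii) of the construction, the vector $c$ is thin. Hence every non-final node other than the root performs at least one update. Lemma 2.1 gives the bound on the depth.

By Lemmas 2.2(a) and 2.3 with $G=H$, the space $\mathbf R^D$ is covered by $m^dR^{O(D)}$ classes. They do not depend on the random grids. Fix a class $K$, and let $Z_t$ be the number of nodes at depth $t$ reached by points of $K$.

Condition on the grids at all depths less than $t$. This fixes the nodes and frames at depth $t$. Lemma 2.4 applies to $K$ at each non-final one, so $\mathbf E[Z_{t+1}]\le e^{1/T}\mathbf E[Z_t]$. Thus $\mathbf E[Z_t]\le e$ for all $t\le T$. Every node is reached by a point of some class, and the lemma follows by summing over classes and depths. ∎

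We restart the construction whenever the number of nodes exceeds twice this bound. At most two attempts are needed in expectation, and the resulting tree always has at most $m^dR^{O(D)}$ nodes. Apart from the answers, it uses $O(DT)$ words per node on average.

A query performs fewer than $T$ updates and computes at most $T$ norms, at a total cost of $O(DT)$. By Lemma 3.1, the $D$ searches leading from $\nu$ to a child $\nu'$ use at most $2D+\log(|\nu|/|\nu'|)$ comparisons. These logarithms telescope along the path. The query time is therefore

$$O\big(DT+\log(m^dR^{O(D)})\big)=O\Big(d\log(mR)+d^2\Big(1+\frac{\log W}{\log R}\Big)\Big).$$

Pre-processing can be done by brute force. At each node there are $R^{O(D)}$ cells to examine. To decide whether a cell is reached, guess at every level of the path which signed coordinate of $y$ equals $\mu$. There are at most $(2D)^T\le(RW)^{O(D)}$ guesses, and each gives a system of $O(DT)$ strict and weak linear inequalities in $x$. The search for a thin vector likewise reduces to $2D$ linear systems in $D$ variables. The expected total is $(mRW)^{O(D)}$ operations.

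**Correctness.**

**Theorem 3.3** *For every $x\in\mathbf R^D$, the algorithm returns the signs of all the forms of $H$ at $x$, within the query time above.*

*Proof.* After the updates at a non-final node, $y=Lx$ for that node's frame. Suppose the query moves to a child where $h$ is discarded. Then $\hat y$ and $c$ share a cell, so

$$|a_h\cdot\hat y-a_h\cdot c|\le2\sqrt D\,\delta<\sigma\le|a_h\cdot c|.$$

Hence $h(x)=\mu\,a_h\cdot\hat y$ has the recorded sign. When the query stops, either no forms remain, or $y=0$ and all remaining forms vanish at $x$. ∎

Now take $H=\{f_i-f_j:i\ne j\}$ and $W=5dU^2$. In place of each sign vector, store a sorted list of the sites consistent with it. Answers that no query returns may be omitted.

**Theorem 3.4** *Let $P\subset\{-U,\dots,U\}^d$ and $R\ge c_0d\log(dU)$. There is a structure with storage $n^{2d+1}R^{O(d)}$ that, for every $q\in\mathbf R^d$ and $k\le n$, lists the exact $k$ nearest neighbors of $q$ in order, in time $O(k+\tau)$.*

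# 4 The Second Algorithm

When only one neighbor is wanted, a site can be forgotten as soon as it loses a comparison.

**Building the Data Structure.** Each node now carries a set $A\subseteq\{1,\dots,n\}$ of surviving indices, and its set of forms is

$$S=\{f_j-f_i: i,j\in A,\ i\ne j\}.$$

All indices survive at the root. In step (iii) of the construction, delete $j$ from $A$ if $a_{f_j-f_i}\cdot c\ge\sigma$ for some $i\ne j$ in the parent's set. Discard the forms that are no longer needed, and round as before. The answer stored at a node is any member of its set $A$.

**Processing a Query.** Run the query algorithm of Section 3 on $x=(q,1)$.

**Correctness.** By the calculation in Theorem 3.3, an index $j$ is deleted on the path of $x$ only if $f_j(x)>f_i(x)$ for some $i$. So every minimizer of $f_i(x)$ survives. When the query stops, either $|A|=1$, or $y=0$ and all survivors are tied. In both cases the answer is a minimizer.

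**Complexity.** If $i$ and $j$ both survive a step, then $|a_{f_j-f_i}\cdot c|<\sigma$. So $c$ is again thin, and the depth is at most $T$.

**Lemma 4.1** *The expected number of nodes is at most $n^{\lfloor d/2\rfloor+1}R^{O(D)}$.*

*Proof.* For each $i$, let $G_i=\{f_j-f_i:j\ne i\}$. The index $i$ is a minimizer exactly where all forms of $G_i$ are nonnegative. By Lemmas 2.2(b) and 2.3, this set is a union of $n^{\lfloor d/2\rfloor}R^{O(D)}$ classes. As $i$ varies, these classes cover $\mathbf R^D$.

Let $K$ be a class for $i$, and consider a non-final node reached by a point of $K$. Then $i\in A$. Apply Lemma 2.3 to

$$S_i=\{f_j-f_i:j\in A,\ j\ne i\}\subseteq S\cap G_i.$$

Every form in $S$ is a difference of two members of $S_i\cup\{0\}$. Hence $K$ satisfies the hypothesis of Lemma 2.4 at this node. As in Lemma 3.2, $K$ reaches at most $e$ nodes per level in expectation. ∎

The rest of the analysis in Section 3 is unchanged, and each answer now occupies one word.

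**Theorem 4.2** *Under the hypotheses of Theorem 3.4, there is a structure with storage $n^{\lfloor d/2\rfloor+1}R^{O(d)}$ that returns an exact nearest neighbor of every $q\in\mathbf R^d$ in time $O(\tau)$.*

# 5 Arbitrary Real Sites

Now let $P\subset\mathbf R^d$ be arbitrary, and let $0<\varepsilon\le\frac12$. As is usual in approximate search (see [9]), we use a crude neighbor to isolate a single scale. We then round the sites at that scale.

We will produce an ordering of $P$ in which

$$\|q-p_i\|\le(1+\varepsilon)\|q-p_j\|\quad\text{whenever }p_i\text{ precedes }p_j.\tag{1}$$

Every prefix of such an ordering is $\varepsilon$-approximate, because one of the true $j$ nearest sites occupies position $j$ or later. Let $\rho$ be the distance from $q$ to $P$.

*Step 1.* In each coordinate, find the site coordinate closest to that of $q$. This takes time $O(d\log n)$ and produces one of at most $n^d$ points $z$, with $\|q-z\|\le\rho$. Look up a pre-computed nearest site $p$ of $z$. Then $\|z-p\|\le2\rho$, so $\|q-p\|\le3\rho$. If $q=p$, return the stored ordering of $P$ by distance from $p$.

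*Step 2.* Let $s$ be the power of two with $s\le\|q-p\|_\infty<2s$. Then $\rho\ge s/3$ and $\|q-p\|\le2ds$. Call a site *near* if it is within $10ds/\varepsilon$ of $p$, and *far* otherwise.

Suppose we move each near site by at most $\varepsilon s/10$ and list the near sites by the exact distances from $q$ to their new positions. We then append the far sites in order of distance from $p$. This ordering satisfies (1):

- For two near sites, the additive error is at most $\varepsilon s/5\le\varepsilon\rho$.
- If $p_i$ precedes a far site $p_j$, then $\|p_i-p\|\le\|p_j-p\|$. So $\|q-p_i\|\le\|q-p_j\|+4ds$, while $\|q-p_j\|\ge9ds/\varepsilon$.

*Step 3.* Call $s$ *critical* for $p$ if some site has distance from $p$ in $(\varepsilon s/10,\,10ds/\varepsilon]$. Each $p$ has $O(n\log(d/\varepsilon))$ critical values. A binary search on $\|q-p\|_\infty$ either finds $s$ among them or shows that $s$ is not critical.

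If $s$ is not critical, all near sites can be moved to $p$, and the ordering by distance from $p$ satisfies (1).

For each critical pair $(p,s)$, round the near sites in advance to the grid $p+(\varepsilon s/10d)\mathbf Z^d$. After translation and scaling, they are integer points with $U=O(d^2/\varepsilon^2)$. Build the structure of Theorem 3.4 on the distinct rounded points. In each stored list, replace these points by the sites they represent, and append the far sites.

**Theorem 5.1** *For any $P\subset\mathbf R^d$ and any $R$ at least a suitable constant times $d\log(d/\varepsilon)$, there is a structure with storage $n^{2d+3}R^{O(d)}$ that returns an $\varepsilon$-approximate list of $k$ nearest neighbors of every query in time*

$$O\Big(k+d\log(nR)+d^2\Big(1+\frac{\log(1/\varepsilon)}{\log R}\Big)\Big).$$

# 6 A Lower Bound

A *linear computation tree* begins with registers holding $q_1,\dots,q_d$ and 1. Each step either creates a register $\alpha u+\beta v$ from two existing registers $u,v$ and real constants $\alpha,\beta$, or branches three ways on the sign of a register. Each leaf names a site. The tree may depend on $P$ in any way, so storage is free.

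Our query algorithms unfold into such trees, as does Kleinberg's first algorithm. The model does not allow two query-dependent quantities to be multiplied, and we claim no lower bound for algorithms that do so.

**Lemma 6.1** *Suppose a linear computation tree finds an exact nearest neighbor of every query. Let $F$ be a nonempty proper face of the Voronoi cell $V$ of a site $p$. Then the affine hull of $F$ is an intersection of hyperplanes tested along a single path.*

*Proof.* The queries reaching a leaf form a convex region. Consider the closures of the full-dimensional regions labelled $p$. They lie in $V$. They also cover $V$, since $p$ is the only correct answer in the interior of $V$ and the lower-dimensional regions are nowhere dense.

So one of these closures, say $Q$, meets $F$ in a set of dimension $\dim F$. Since $Q\subseteq V$, the set $Q\cap F$ is a face of $Q$. Its affine hull is thus defined by some of the tests that define $Q$. ∎

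We also use a theorem of Rónyai, Babai and Ganapathy [20]: $M$ polynomials of degree at most $b$ in $v$ variables have at most $\binom{Mb+v}{v}\le(Mb+1)^v$ distinct zero patterns.

**Theorem 6.2** *For $n\ge d^2$, there is a set of at most $n$ sites in $\{0,\dots,n^2\}^d$ for which every linear computation tree that finds exact nearest neighbors has depth $\Omega(d(d+\log n))$.*

*Proof.* Let $g=\lfloor d/2\rfloor$, and suppose depth $t$ suffices for all such sets.

We first show that $t=\Omega(d\log n)$. Let $s=\lfloor(n-1)/g\rfloor$, and consider the points $(i,i^2)$, $0\le i\le s$, in the plane. For $1\le j<s$, take the circle through the points with $i=0,j,j+1$. The power of $(i,i^2)$ with respect to this circle is

$$i(i-j)(i-j-1)(i+2j+1),$$

which is positive for every other integer $i\ge0$. So the Voronoi cell of the origin has at least $s-1$ vertices.

Place a copy of this set in each of $g$ orthogonal coordinate planes. The cell of the origin is the product of the planar cells, times a line if $d$ is odd. It has at least $(s-1)^g$ faces with distinct affine hulls. There are at most $3^t$ paths, each with at most $2^t$ subsets of tests. Lemma 6.1 gives $6^t\ge(s-1)^g$, so $t=\Omega(d\log n)$.

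It remains to show that $t=\Omega(d^2)$. We may assume that $d$ is large and $t\le d^2$. For a matrix $B\in\{1,\dots,d\}^{g\times g}$, take as sites the origin and the rows of $(I\mid B)$, padded with a zero if $d$ is odd. The points equidistant from all these sites form a face of the origin's cell. Its normal space is the row space of $(I\mid B)$.

By Lemma 6.1, some path computes $g$ registers whose linear parts form a matrix $(X\mid Y)$, with $X$ invertible and $B=X^{-1}Y$. Pad this path to have exactly $t$ arithmetic steps. There are at most $(t+D)^{2t+g}$ ways to choose the operands of these steps and the $g$ registers.

Fix one such choice. The entries of $X$ and $Y$ are polynomials of degree at most $t$ in the $2t$ constants of the path. The matrix $B$ is determined by the zero pattern of the $g^2d$ polynomials

$$(\mathrm{adj}(X)\,Y)_{ij}-a\det X,\qquad 1\le i,j\le g,\quad 1\le a\le d,$$

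each of degree at most $gt$. Counting the matrices $B$, we obtain

$$d^{\,g^2}\le(t+D)^{2t+g}\,(g^3dt+1)^{2t}=d^{O(t+d)}.$$

Hence $t=\Omega(d^2)$. ∎

## References

[1] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors," *Proc. 28th ACM-SIAM SODA*, 2017.

[2] S. Arya, G. da Fonseca, D. Mount, "Optimal approximate polytope membership," *Proc. 28th ACM-SIAM SODA*, 2017.

[3] K. Clarkson, "A randomized algorithm for closest-point queries," *SIAM J. Computing*, 17(1988).

[4] D. Dobkin, R. Lipton, "Multidimensional searching problems," *SIAM J. Computing*, 5(1976).

[5] J. Dunagan, S. Vempala, "A simple polynomial-time rescaling algorithm for solving linear programs," *Mathematical Programming*, 114(2008).

[6] E. Ezra, S. Har-Peled, H. Kaplan, M. Sharir, "Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location," *Discrete and Computational Geometry*, 64(2020). arXiv:1712.02913.

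[7] M. Fredman, "How good is the information theory bound in sorting?" *Theoretical Computer Science*, 1(1976).

[8] E. Gilbert, E. Moore, "Variable-length binary encodings," *Bell System Technical Journal*, 38(1959).

[9] S. Har-Peled, P. Indyk, R. Motwani, "Approximate nearest neighbor: towards removing the curse of dimensionality," *Theory of Computing*, 8(2012).

[10] J. Håstad, B. Just, J. Lagarias, C. Schnorr, "Polynomial time algorithms for finding integer relations among real numbers," *SIAM J. Computing*, 18(1989).

[11] M. Hopkins, D. Kane, S. Lovett, G. Mahajan, "Point location and active learning: learning halfspaces almost optimally," *Proc. 61st IEEE FOCS*, 2020. arXiv:2004.11380.

[12] P. Indyk, R. Motwani, "Approximate nearest neighbors: towards removing the curse of dimensionality," *Proc. 30th ACM STOC*, 1998.

[13] D. Kane, S. Lovett, S. Moran, "Near-optimal linear decision trees for k-SUM and related problems," *Proc. 50th ACM STOC*, 2018. arXiv:1705.01720.

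[14] D. Kane, S. Lovett, S. Moran, "Generalized comparison trees for point-location problems," *Proc. 45th ICALP*, 2018. arXiv:1804.08237.

[15] J. Kleinberg, "Two algorithms for nearest-neighbor search in high dimensions," *Proc. 29th ACM STOC*, 1997.

[16] E. Kushilevitz, R. Ostrovsky, Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Computing*, 30(2000).

[17] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, 17(1970).

[18] S. Meiser, "Point location in arrangements of hyperplanes," *Information and Computation*, 106(1993).

[19] F. Meyer auf der Heide, "A polynomial linear search algorithm for the n-dimensional knapsack problem," *Journal of the ACM*, 31(1984).

[20] L. Rónyai, L. Babai, M. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *Journal of the AMS*, 14(2001).
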